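# A Sharp Threshold for the Interaction between Gradient Compression and Delay in Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much biased compression can asynchronous federated learning (FL) tolerate without error feedback (EF)? For $\gamma$-contractive compressors and maximum delay $\tau$, Yang, Hou and Wu proposed the sufficient condition $1-\gamma=O(1/\tau)$. We determine the threshold up to absolute constants. It depends only on $\Lambda=\eta KL\tau$, where $\eta$ is the local learning rate, $K$ the number of local steps per round, and $L$ the smoothness constant. For identical convex clients with exact gradients, the critical coefficient satisfies
$$\frac{\gamma^\star}{1-\gamma^\star}=\Theta\big(\log(1+\Lambda^2)\big).$$
With a delay-independent local learning rate, the tolerable compression error is therefore $1-\gamma=\Theta(1/\log\tau)$. Below this level we prove a convergence bound, allowing noise and heterogeneity, in which the learning rates and the error floor lose only a factor $\sqrt{\log\tau}$. Above it, the method can diverge on a strongly convex quadratic for every server learning rate. Even Top-$k$ can fail while discarding only an $O(1/\log\tau)$ fraction of the coordinates. For non-convex objectives the critical coefficient is $\Theta(\min\{\Lambda^2,1\})$. For convex objectives, EF removes the threshold.

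## I. Introduction

Federated learning [2] saves communication in two main ways. Clients take many local steps between uploads, and they compress what they upload. Asynchronous FL also lets each client upload at its own pace, so a client that stays away longer returns with more local work. Biased compressors such as Top-$k$ are usually combined with EF, which stores a model-sized residual on every client. It is therefore useful to know when EF can be omitted.

Yang, Hou and Wu [1] studied this question through three frameworks: AsynFL without compression, AsynFLC with direct compression, and AsynFLC-EF. Their analysis of AsynFLC requires $1-\gamma\le 1/(2(\tau_{\max}+1))$, which they interpret as a trade-off between compression and delay. A sufficient condition does not show that such a trade-off exists. The standard counterexamples for contractive compression use noise or different client objectives. With one objective and exact gradients, compressed gradient descent converges for every $\gamma>0$ [10].

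We show that delay alone does create a trade-off, and we determine it. Our contributions are as follows.

(1) We find the critical compression coefficient of AsynFLC for convex objectives, uniformly in the number of clients and over the whole range of $\Lambda$ (Theorem 1).

(2) We prove convergence for $1-\gamma=O(1/\log\tau)$ with a delay-independent local learning rate (Theorem 2). The proof constructs one convex potential that decreases robustly along local updates of every length.

(3) We prove matching divergence for identical, noiseless clients (Theorem 3). We also show that Top-$k$ fails at the same order, even when every client has a constant delay (Theorem 4).

(4) We determine the non-convex threshold (Theorem 5), and show that AsynFLC-EF has no threshold for convex objectives (Theorem 6).

The paper is theoretical, and we have not optimized absolute constants.

## II. Related Work

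### A. Convergence of Asynchronous FL

Local SGD with client-specific synchronization times was analyzed in [3], with compression and EF in [4], and with buffered aggregation in [5]. When each upload is a single gradient, the maximum delay can be replaced by the number of concurrent workers [6], [7]. This was recently shown even for constant step sizes [8]. We borrow from this literature the observation that an update lands during at most one computation per client. Our setting differs in that an upload contains the whole trajectory computed during the delay.

On quadratics, a local trajectory acts as a gradient step on a surrogate loss that depends on its length [9]. Our counterexamples start from this observation.

### B. Biased Compression

Direct compression can fail because of noise [11] or different client objectives [10]. Convergence to a neighborhood is proved for biased SGD in [12] and for synchronous FL in [13]. To our knowledge, no necessary condition linking $\gamma$ to delay was known.

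There is a qualitative precedent in the proximal point method. Rockafellar [14] requires summable relative errors, and fixed relative errors can cause failure without a correction step [15]. Quadratics with geometrically spaced eigenvalues, which we use, also underlie the $\Theta(\sqrt{\log\kappa})$ path-length bound of [16] at condition number $\kappa$.

### C. Error Feedback

EF was introduced for distributed training in [17]. It is commonly analyzed through virtual iterates [11], [18], and Theorem 6 uses that standard technique. Tight synchronous rates for EF appear in [19].

## III. Asynchronous FL Framework

We minimize $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$, using the frameworks of [1].

### A. AsynFL

Each client has an infinite sequence of participation times starting at $0$. The schedule is arbitrary but fixed in advance, and any number of clients, including none, may participate in a round.

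**Definition 1 (Jobs and delay).** A *job* $a$ consists of a client and two of its consecutive participation times $s_a<s'_a$. Its *gap* is $s'_a-s_a$. All gaps are at most an integer $\tau\ge2$, which corresponds to $\tau_{\max}+1$ in [1].

At time $s_a$, client $i$ sets its local model to the global model $x_{s_a}$. In each round $t\in[s_a,s'_a)$ it takes $K$ steps
$$y^{i}_{t,k+1}=y^{i}_{t,k}-\eta\nabla F_i(y^{i}_{t,k};\xi^{i}_{t,k}),$$
continuing from where the previous round of the job ended. Write $y^i_t=y^i_{t,0}$, and let $\hat y_a$ be the last local model of the job. The update is $\Delta_a=\hat y_a-x_{s_a}$. The client uploads a vector $\hat\Delta_a$, and the server sets
$$x_t=x_{t-1}+\frac{\eta_g}{n}\sum_{a:\,s'_a=t}\hat\Delta_a. \tag{1}$$
AsynFL uses $\hat\Delta_a=\Delta_a$.

### B. AsynFLC

**Definition 2 (Compressor).** For $\gamma\in(0,1]$, a possibly random map $\mathcal C$ is a *$\gamma$-contraction* if $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\gamma)\|v\|^2$ for all $v$. Each call uses fresh randomness.

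AsynFLC uses $\hat\Delta_a=\mathcal C(\Delta_a)$. For example, Top-$k$ keeps the $k$ coordinates of largest magnitude and has $\gamma=k/d$.

### C. AsynFLC-EF

Each client holds a residual, initially zero. If its value during job $a$ is $e_a$, the client forms $q_a=\Delta_a+e_a$, uploads $\hat\Delta_a=\mathcal C(q_a)$, and stores $q_a-\hat\Delta_a$.

## IV. Convergence Analysis

### A. Assumptions and Definitions

**Assumption 1 (Smoothness).** The function $f$ is $L$-smooth and bounded below, and $\eta KL\le1/2$.

**Assumption 2 (Variance and heterogeneity).** Stochastic gradients use fresh samples, are unbiased, and have variance at most $\sigma^2$. Moreover, $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma_i$ for all $x$. Put $\sigma_g^2=\frac1n\sum_i\sigma_i^2$.

The heterogeneity condition of [1] averages over clients before taking the supremum in $x$. It implies ours with $\sigma_g$ enlarged by at most $\sqrt n$, and the two agree when $\sigma_g=0$. Throughout, logarithms are natural unless a base is shown, and
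$$u=\eta K,\qquad \Lambda=uL\tau,\qquad h=\frac{\eta_g}{n},\qquad \rho=\sqrt{1-\gamma},\qquad \nu=\sigma_g+\frac{\sigma}{\sqrt K}.$$

The next definition isolates the interaction between compression and delay.

**Definition 3 (Critical coefficient).** Fix $n,K,\eta,L,\tau$ and a class of objectives. Consider identical clients ($f_i=f$) with exact gradients. Call $\gamma$ *safe* if there is $\bar\eta>0$ such that every $\eta_g\in(0,\bar\eta]$ gives $\nabla f(x_t)\to0$ almost surely, for every dimension, objective in the class, initial point, schedule and $\gamma$-contraction. The *critical coefficient* is the infimum of the safe values, or $1$ if there are none.

For AsynFLC, let $\gamma^\star_{\rm cvx}$ be the critical coefficient for convex $L$-smooth functions with a minimizer. Let $\gamma^\star_{\rm ncvx}$ be the one for $L$-smooth functions bounded below.

### B. Convergence Analysis of AsynFLC: Convex Objectives

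**Theorem 1 (Compression–delay threshold).** There are absolute constants $c,C>0$ such that, whenever $\eta KL\le1/2$ and $\tau\ge2$,
$$c\log(1+\Lambda^2)\le\frac{\gamma^\star_{\rm cvx}}{1-\gamma^\star_{\rm cvx}}\le C\log(1+\Lambda^2).$$
In particular, $1-\gamma^\star_{\rm cvx}=\Theta(1/\log\tau)$ when $\eta KL=\Theta(1)$.

Theorem 1 is deduced in Appendix E from the results below. We begin with sufficiency, proved in Appendix A.

**Theorem 2 (Convergence of AsynFLC).** Let Assumptions 1 and 2 hold, and let $f$ be convex with minimizer $x^*$. Put $R=\|x_0-x^*\|$. Fix $\theta\in(0,1/2]$, and set $p=1+\theta$ and $\Gamma=46/\sqrt\theta$. Suppose
$$\Gamma(1+\Lambda)^\theta\max\big\{\sqrt{1-\gamma},\ \eta_g\tau^\theta\big\}\le\frac1{900}. \tag{2}$$
Then, for every $T\ge\tau$,
$$\frac1{nT}\sum_{i=1}^n\sum_{t<T}\mathbb E\|\nabla f(y_t^i)\|^{p}\le\frac{4\Gamma L^\theta R^{p}}{\eta_g\eta KT}+64(\Gamma\nu)^{p}. \tag{3}$$
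If $\nu=0$, then also $\nabla f(x_t)\to0$ almost surely.

Take $\theta=1/(2+\log\tau)$. Then $(1+\Lambda)^\theta\le\tau^\theta\le e$, and Jensen's inequality gives the following.

**Corollary 1.** There is an absolute constant $c>0$ with the following property. In the setting of Theorem 2, if $1-\gamma\le c/\log\tau$, $\eta=1/(2KL)$ and $\eta_g=c/\sqrt{\log\tau}$, then for $T\ge\tau$,
$$\frac1{nT}\sum_{i=1}^n\sum_{t<T}\mathbb E\|\nabla f(y_t^i)\|=O\Big(LR\Big(\frac{\log\tau}{T}\Big)^{\frac1{1+\theta}}+\nu\sqrt{\log\tau}\Big).$$
For $T$ polynomial in $\tau$, the first term is $O(LR\log\tau/T)$.

**Remark 1.** Bound (3) measures the global gradient at the local models. A client's local model equals the global model at each of its participation times.

**Remark 2 (A noise floor is necessary).** Let $d=n=K=\eta_g=1$, with all gaps equal to one. Take $f(x)=x^2/2$, gradient noise $\pm\sigma$ with equal probability, and $\mathcal C(v)=v+\rho\max\{-v,0\}$. Then
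$$\mathbb Ex_{t+1}\ge(1-\eta+\eta\rho/2)\,\mathbb Ex_t+\eta\rho\sigma/2.$$
Hence $\liminf_t\mathbb E|f'(x_t)|^2\ge(1-\gamma)\sigma^2/4$ for every $\eta\le1/2$. The bound in [1, Theorem 2] has no such term, so it cannot hold as stated when $\sigma>0$ and $\gamma<1$.

The next two theorems give necessity. They are proved in Appendix B.

**Theorem 3 (Divergence of AsynFLC).** Let $\eta KL\le1/2$, and suppose that either

- (a) $\Lambda>2$ and $1-\gamma\ge10/\log(\Lambda/2)$, or
- (b) $\gamma<\min\{\Lambda^2,1\}/784$.

Then there is an $L$-smooth, strongly convex quadratic $f$ with the following property. For every $n$, every $\eta_g>0$ and every $x_0\ne x^*$, some schedule and some deterministic $\gamma$-contraction make $\|x_t-x^*\|$ grow exponentially, with identical clients and exact gradients.

**Theorem 4 (Failure of Top-$k$).** Let $\eta KL\le1/2$, and let $J\ge2$ be a power of two with $J\le1+\log_{64}(\Lambda/2)$. There are $d,k$ with $1-k/d\le41/J$, an $L$-smooth strongly convex quadratic on $\mathbb R^d$, a point $x_0\ne x^*$, and identical noiseless clients, each with a constant gap, such that AsynFLC with Top-$k$ satisfies
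$$\sup_t\|x_t-x_0\|=O(\eta_g)\qquad\text{as }\eta_g\to0.$$

**Unequal delays act as data heterogeneity.** Clients with different gaps descend different surrogate losses, even on the same data. Each scale of delay can contribute a nearly orthogonal update direction, and there are $J\asymp\log\Lambda$ scales. Their unit directions sum to a vector of length about $\sqrt J$, while aligned compression errors sum to length $\rho J$. The errors dominate once $\rho^2\gtrsim1/J$. Theorem 2 shows that neither staleness nor non-quadratic curvature causes failure at a smaller order.

### C. Convergence Analysis of AsynFLC: Non-Convex Objectives

Let $z^i_t$ be the last global model that client $i$ has received by time $t$. The next theorem is proved in Appendix C.

**Theorem 5 (Non-convex threshold).** Let Assumptions 1 and 2 hold.

(i) If $\Lambda^2\le\gamma/96$ and $\eta_g\Lambda\le1/6$, then for $T\ge\tau$,
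$$\frac1{nT}\sum_{i=1}^n\sum_{t<T}\mathbb E\|\nabla f(z^i_t)\|^2\le\frac{8(f(x_0)-\inf f)}{\gamma\eta_g\eta KT}+\frac{192\nu^2}{\gamma}.$$

(ii) There is an absolute constant $\Lambda_0$ such that, for $\Lambda\ge\Lambda_0$, no value of $\gamma$ is safe for non-convex objectives, not even $\gamma=1$.

(iii) We have $\gamma^\star_{\rm ncvx}=\Theta(\min\{\Lambda^2,1\})$.

**Comparison with prior work.** Part (i) shows that every compression level is allowed once $\eta$ is small enough. Part (ii) shows that convexity cannot simply be dropped from Theorem 2. It also shows that a bound on the product $\eta\eta_g$ alone is insufficient. We therefore read the conditions of [1] with $\eta_g\ge1$, consistent with its corollaries. Table I compares the results.

*Table I. Results for AsynFLC.*

| Result | Objective | Compression | $\eta\eta_gKL$ | Floor on gradient norm |
|---|---|---|---|---|
| [1, Theorem 2] | non-convex | $1-\gamma\lesssim1/\tau$ | $O(\tau^{-5/2})$ | $O(\tau\sigma_g)$; see Remark 2 |
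| Theorem 5(i) | non-convex | $\gamma\gtrsim\Lambda^2$ | $O(1/\tau)$ | $O(\nu/\sqrt\gamma)$ |
| Corollary 1 | convex | $1-\gamma\lesssim1/\log\tau$ | $\Theta(1/\sqrt{\log\tau})$ | $O(\nu\sqrt{\log\tau})$ |
| Theorem 3, $\eta KL=\frac12$ | quadratic | $1-\gamma\gtrsim1/\log\tau$ | any | diverges |

### D. Convergence Analysis of AsynFLC-EF

The next theorem is proved in Appendix D.

**Theorem 6 (EF removes the threshold).** Let the $f_i$ be convex and $L$-smooth with a common minimizer $x^*$. Suppose gradients are exact and $\eta KL\le1/2$. For every $\gamma\in(0,1]$ and $\eta_g\le\gamma/(4\sqrt\tau)$, AsynFLC-EF satisfies
$$\frac1{nKT}\sum_{i=1}^n\sum_{t<T}\sum_{k<K}\mathbb E\big[f_i(y^i_{t,k})-f_i(x^*)\big]\le\frac{\|x_0-x^*\|^2}{\eta_g\eta KT}.$$
In particular, every $\gamma$ is safe for AsynFLC-EF on convex objectives.

**The effect of EF.** No server learning rate prevents the divergence in Theorem 3, whereas EF does. Thus EF can be needed even when there is neither noise nor data heterogeneity.

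## V. Conclusion

Without EF, the tolerable compression is governed by the local work $\Lambda$ accumulated during the longest delay. For convex objectives the critical ratio $\gamma/(1-\gamma)$ has order $\log(1+\Lambda^2)$. For non-convex objectives the critical $\gamma$ has order $\min\{\Lambda^2,1\}$. These thresholds are worst-case over schedules and compressors. We leave open the leading constants, and whether the factor $\sqrt\tau$ in Theorem 6 can be made logarithmic for identical clients.

## Appendix A. Proof of Theorem 2

In all appendices, $u_a=u(s'_a-s_a)$, so that $Lu_a\le\Lambda$. We put $\nu_i=\sigma_i+\sigma/\sqrt K$, so that $\frac1n\sum_i\nu_i^2\le\nu^2$.

Write $b\prec a$ if $s'_b\in(s_a,s'_a]$. A job $a$ has at most $n(s'_a-s_a)$ jobs $b\prec a$. A job $b$ satisfies $b\prec a$ for at most one job $a$ of each client.

### 1. A common potential

Let $G(x)=x-\eta\nabla f(x)$. Since $f$ is convex and $\eta L\le1/2$, the map $G$ is nonexpansive. Applying this to $x$ and $Gx$, and using smoothness, gives
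$$\tfrac12\|\nabla f(x)\|\le(1-\eta L)^k\|\nabla f(x)\|\le\|\nabla f(G^kx)\|\le\|\nabla f(x)\|,\qquad 0\le k\le K. \tag{4}$$

**Lemma 1.** There is a convex function $V\ge0$ with $V(x^*)=0$ such that, for all $x,v$,
$$V(G^Kx)\le V(x)-u\|\nabla f(x)\|^p, \tag{5}$$
$$|V(x+v)-V(x)|\le\Gamma\big(\|\nabla f(x)\|+L\|v\|\big)^\theta\|v\|. \tag{6}$$

*Proof.* We use two standard tools [20]: writing a gradient step as a proximal step, and the Lipschitz (Pasch–Hausdorff) envelope.

*An implicit form of the step.* The function $\phi=\frac12\|\cdot\|^2-\eta f$ is strongly convex and $1$-smooth, with $\nabla\phi=G$. Its conjugate $\phi^*$ is therefore $1$-strongly convex and differentiable, with gradient $G^{-1}$. Let $\Phi=(\phi^*-\frac12\|\cdot\|^2)/\eta$, shifted so that $\Phi(x^*)=0$. Then $\Phi$ is convex and
$$\nabla\Phi(Gx)=\nabla f(x).$$
In particular $\nabla\Phi(x^*)=0$, so $\Phi\ge0$. By (4), $\|\nabla\Phi\|\le2\|\nabla f\|$ everywhere.

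*Construction.* Fix an integer $N\ge1$. For integers $j$, put
$$c_j=2^{(\theta-1)j},\qquad \alpha_j=\Big(2\sum_{l=-N}^{j}4^{\theta l}\Big)^{1/2},$$
where an empty sum is zero. Starting from $V_{-N-1}=0$, define for $-N\le j\le N$
$$W_j=V_{j-1}+c_j\Phi,\qquad V_j(x)=\min_y\big\{W_j(y)+\alpha_j\|x-y\|\big\}.$$
The minimum is attained because $W_j$ is continuous and nonnegative. Each $V_j$ is convex, nonnegative and $\alpha_j$-Lipschitz, and vanishes at $x^*$.

Let $y$ attain the minimum at $x$. Since $V_j(x+v)-V_j(x)\le W_j(y+v)-W_j(y)$, every subgradient of $V_j$ at $x$ is a subgradient of $W_j$ at $y$. By induction, $V_j$ is differentiable and $\nabla V_j(x)=\nabla W_j(y)$.

Put $g=\|\nabla\Phi(x)\|$ and $b_j=\langle\nabla V_j(x),\nabla\Phi(x)\rangle$. We claim that
$$b_j\ge\min\{b_{j-1}+c_jg^2,\ 2^{pj}\},\qquad \|\nabla V_j(x)\|\le\|\nabla V_{j-1}(x)\|+c_jg. \tag{7}$$
Both claims are immediate if $y=x$. Otherwise, optimality gives $\nabla W_j(y)=\alpha_j(x-y)/\|x-y\|$. Then
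$$\alpha_{j-1}^2\ge\|\nabla W_j(y)-c_j\nabla\Phi(y)\|^2\ge\alpha_j^2-2c_j\langle\nabla W_j(y),\nabla\Phi(y)\rangle.$$
Since $\nabla W_j(y)$ is a positive multiple of $x-y$, monotonicity of $\nabla\Phi$ yields
$$b_j\ge\langle\nabla W_j(y),\nabla\Phi(y)\rangle\ge\frac{\alpha_j^2-\alpha_{j-1}^2}{2c_j}=2^{pj}.$$
Likewise, monotonicity of $\nabla W_j$ gives $\|\nabla W_j(x)\|\ge\alpha_j=\|\nabla V_j(x)\|$. This proves (7).

*Bounds uniform in $N$.* Suppose $2^k\le g<2^{k+1}$. By (7), every $b_j$ is nonnegative. If $|k|\le N$, then $b_k\ge2^{pk}$, and (7) preserves this bound for $j>k$. Hence
$$b_N\ge(g/2)^p. \tag{8}$$
For any $k$, use the Lipschitz bound at indices up to $k$ and (7) at larger indices. Since $1-4^{-\theta}\ge\theta$ on $(0,1/2]$,
$$\|\nabla V_N(x)\|\le\sqrt{2/\theta}\;2^{\theta k}+g\sum_{j>k}c_j\le\Big(\sqrt{2/\theta}+\frac1{1-2^{-1/2}}\Big)g^\theta\le\frac{4g^\theta}{\sqrt\theta}. \tag{9}$$
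If $g=0$, then (7) gives $\nabla V_N(x)=0$.

*The limit.* By (9) and the Arzelà–Ascoli theorem, a subsequence of the functions $8V_N$ converges locally uniformly as $N\to\infty$. The limit $V$ is convex and nonnegative, with $V(x^*)=0$. Since $8\cdot4\cdot2^\theta\le46$, integrating (9) along a segment gives (6).

For fixed $x$ and all large $N$, convexity and (8) give
$$V_N(x)-V_N(Gx)\ge\eta\langle\nabla V_N(Gx),\nabla\Phi(Gx)\rangle\ge\eta\big(\|\nabla f(x)\|/2\big)^p.$$
Pass to the limit, sum over $K$ steps, and use (4) and $4^p\le8$. This gives (5). ∎

### 2. One job

For $B\ge1$ and $\ell,v\ge0$,
$$B(\ell+v)^\theta v\le\ell^p/16+7(Bv)^p. \tag{10}$$
Indeed, if $v\le\ell/(32B)$, the first term suffices. Otherwise $\ell+v\le48Bv$, and $48^\theta\le7$.

Consider a round in which client $i$ starts at $y$. Let $D_k$ be the root mean square distance between its $k$-th iterate and $G^ky$. Nonexpansiveness and Assumption 2 give $D_{k+1}^2\le(D_k+\eta\sigma_i)^2+\eta^2\sigma^2$. By induction, $D_k\le k\eta\sigma_i+\sqrt k\,\eta\sigma$.

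The round therefore ends at a point $y^+$ with $\|y^+-G^Ky\|=u\zeta$, where $\mathbb E\zeta^p\le\nu_i^p$. Put $g=\|\nabla f(y)\|$. By (4)–(6), (10), and $(g+\zeta)^p\le2g^p+2\zeta^p$,
$$V(y^+)-V(y)\le-ug^p+u\Gamma(g+\zeta)^\theta\zeta\le-\tfrac{15}{32}u(g+\zeta)^p+8u\Gamma^p\zeta^p.$$
Define the following sums over the rounds of job $a$:
$$P_a=u\sum(g+\zeta)^p,\qquad Z_a=u\sum\zeta^p,\qquad \ell_a=u\sum(g+\zeta).$$
Then
$$V(\hat y_a)-V(x_{s_a})\le-\tfrac{15}{32}P_a+8\Gamma^pZ_a. \tag{11}$$

By (4), $\ell_a$ bounds the length of the polygon through the job's local models at round boundaries. Together with Hölder's inequality, this gives
$$\|\Delta_a\|^p\le\ell_a^p\le u_a^\theta P_a. \tag{12}$$
Some vertex of the polygon has gradient norm at most $\ell_a/u_a$. By smoothness, every vertex has gradient norm at most $(1+\Lambda)\ell_a/u_a$.

Put $B=\Gamma(1+\Lambda)^\theta$. For $y\in\{x_{s_a},\hat y_a\}$ and any $v$, inequalities (6), (10) and (12) give
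$$|V(y+v)-V(y)|\le Bu_a^{-\theta}(\ell_a+\|v\|)^\theta\|v\|\le\tfrac1{16}P_a+7B^pu_a^{-\theta}\|v\|^p. \tag{13}$$

### 3. Aggregation

Take $\xi\in\partial V(x_t)$. By (1) and two uses of convexity,
$$V(x_t)-V(x_{t-1})\le h\sum_{a:\,s'_a=t}\langle\xi,\hat\Delta_a\rangle\le h\sum_{a:\,s'_a=t}\big[V(x_t+\hat\Delta_a)-V(x_t)\big]. \tag{14}$$
Let $\varepsilon_a=\hat\Delta_a-\Delta_a$ and $\delta_a=x_{s'_a}-x_{s_a}$. For $t=s'_a$, we have $x_t=x_{s_a}+\delta_a$ and $x_t+\hat\Delta_a=\hat y_a+\varepsilon_a+\delta_a$. By (11) and (13), the bracket in (14) is at most
$$-\tfrac{11}{32}P_a+8\Gamma^pZ_a+21B^pu_a^{-\theta}\big(\|\varepsilon_a\|^p+\|\delta_a\|^p\big). \tag{15}$$

From now on, sums range over jobs ending by time $T+\tau$. All expectations are finite, since the iterates have finite second moments. Definition 2 and (12) give
$$u_a^{-\theta}\,\mathbb E\|\varepsilon_a\|^p\le\rho^p\,\mathbb EP_a,\qquad \mathbb E\|\hat\Delta_a\|^p\le3(u\tau)^\theta\,\mathbb EP_a.$$
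Since $\delta_a=h\sum_{b\prec a}\hat\Delta_b$, Hölder's inequality gives
$$u_a^{-\theta}\|\delta_a\|^p\le h^p(n/u)^\theta\sum_{b\prec a}\|\hat\Delta_b\|^p.$$
Each $b$ occurs for at most $n$ jobs $a$. Therefore
$$\sum_au_a^{-\theta}\,\mathbb E\|\delta_a\|^p\le3\eta_g^p\tau^\theta\sum_a\mathbb EP_a.$$

By (2), the last term of (15) contributes at most $\frac{84}{900}\sum_a\mathbb EP_a\le\frac3{32}\sum_a\mathbb EP_a$. Telescoping (14) and using $V\ge0$, we obtain
$$\frac h4\sum_a\mathbb EP_a\le V(x_0)+8\Gamma^ph\sum_a\mathbb EZ_a\le\Gamma L^\theta R^p+16\Gamma^p\eta_guT\nu^p.$$
The last step uses (6) at $x^*$ and $T+\tau\le2T$. These jobs cover every pair $(i,t)$ with $t<T$, which proves (3).

If $\nu=0$, then $\sum_{i,t}\|\nabla f(y^i_t)\|^p$ is finite almost surely. Every $x_t$ equals some $y^i_s$ with $t-\tau<s\le t$, so $\nabla f(x_t)\to0$. ∎

## Appendix B. Proofs of Theorems 3 and 4

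Given numbers $\mu_l\in(0,uL]$, let $f(x)=\frac12x^\top Hx$, where $H$ is diagonal with entries $(1-e^{-\mu_l/K})/\eta\in(0,L]$. A job of gap $m$ started at $x$ produces the update $-A_mx$, where
$$A_m=I-(I-\eta H)^{Km}=\operatorname{diag}(1-e^{-m\mu_l}).$$

### 1. A criterion for divergence

We use Barabanov's theorem [21], [22]. Let $\mathcal M$ be a compact set of real $d\times d$ matrices, $d\ge2$, with no common invariant subspace other than $\{0\}$ and $\mathbb R^d$. Then there are $\lambda>0$ and a norm $\|\cdot\|_*$ such that
$$\max_{M\in\mathcal M}\|Mx\|_*=\lambda\|x\|_*\qquad\text{for all }x.$$

**Lemma 2.** Let $d\ge2$. Suppose there are a point $x^\circ$, finitely many gaps $m_j\le\tau$, and weights $w_j>0$ with
$$\Big\|\sum_jw_jA_{m_j}x^\circ\Big\|<\rho\sum_jw_j\|A_{m_j}x^\circ\|. \tag{16}$$
Then $f$ has the property stated in Theorem 3.

*Proof.* Give all clients the same schedule. One job then maps $x$ to $x+\eta_g\mathcal C(-A_mx)$. Let
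$$\mathcal M=\bigcup_j\big\{I-\eta_g(I+E)A_{m_j}:\ \|E\|_{\rm op}\le\rho\big\}.$$
For $x\ne0$, the set $\mathcal Mx$ is a union of closed balls with centers $x-\eta_gA_{m_j}x$ and positive radii $\eta_g\rho\|A_{m_j}x\|$. It lies in no proper subspace, so Barabanov's theorem applies.

Let $\xi\ne0$ be a subgradient of $\|\cdot\|_*$ at $x^\circ$. Choosing the error in the direction of $\xi$ gives, for each $j$,
$$\lambda\|x^\circ\|_*\ge\|x^\circ\|_*+\eta_g\big(\rho\|\xi\|\,\|A_{m_j}x^\circ\|-\langle\xi,A_{m_j}x^\circ\rangle\big).$$
By (16), the $w_j$-weighted sum of the parentheses is positive. Hence $\lambda>1$.

Fix $\lambda'\in(1,\lambda)$. For every $x\ne0$, the set $\{x^+\in\mathcal Mx:\|x^+\|_*>\lambda'\|x\|_*\}$ contains an open subset of one of the balls. Use the gap $m_j$ of that ball, choose $x^+$ in the open subset, and define
$$\mathcal C(-A_{m_j}x)=(x^+-x)/\eta_g.$$
By avoiding finitely many choices of $x^+$, we ensure that none of the possible next inputs to $\mathcal C$ has been used before. Iterate from $x_0$, and let $\mathcal C$ be the identity on all unused inputs.

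This defines a single deterministic $\gamma$-contraction. The norm grows by a factor $\lambda'$ at least once every $\tau$ rounds. ∎

### 2. Proof of Theorem 3

*Case (a).* For any integer $2\le J\le1+\log_{64}(\Lambda/2)$ and $0\le j<J$, set
$$m_j=64^j\lceil1/(uL)\rceil\le\tau,\qquad \mu_j=1/m_j,\qquad x^\circ_j=8^j.$$
Let $U$ be the $J\times J$ matrix with columns
$$v_j=\frac{A_{m_j}x^\circ}{(1-e^{-1})8^j}.$$
Its entries are
$$U_{lj}=\frac{(1-\exp(-64^{j-l}))\,8^{l-j}}{1-e^{-1}}.$$
Thus $U_{jj}=1$ and $0<U_{lj}\le1.6\cdot8^{-|j-l|}$. The off-diagonal entries of each row and each column sum to at most $1/2$. Consequently,
$$\Big\|\sum_jv_j\Big\|\le\tfrac32\sqrt J,\qquad \sum_j\|v_j\|\ge J.$$
So (16) holds if $\rho^2>9/(4J)$. Under (a), this is true for $J=1+\lfloor\log_{64}(\Lambda/2)\rfloor$, because $\frac94\log64<10$.

*Case (b).* Take $d=2$, the gaps $1$ and $\tau$, and $\mu_1=\bar\Lambda/\tau$, where $\bar\Lambda=\min\{\Lambda,1\}$. Choose $x^\circ$ with $A_1x^\circ=(1,1)$. Then
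$$A_\tau x^\circ=\tau(r_1,r_2),\qquad r_l=\frac1\tau\sum_{k<\tau}e^{-k\mu_l}.$$
Since $e^{-z}\le1-(1-e^{-1})z$ on $[0,1]$ and $\tau\ge2$,
$$r_1\le1-(1-e^{-1})\bar\Lambda/4<1-\bar\Lambda/7.$$
Choose $\mu_2$ so small that $r=r_1/r_2\le1-\bar\Lambda/7$. The angle $\varphi$ between the two updates satisfies
$$\sin\varphi=\frac{1-r}{\sqrt{2(1+r^2)}}\ge\frac{\bar\Lambda}{14}.$$
The average of their unit vectors has squared norm $\cos^2(\varphi/2)\le1-\bar\Lambda^2/784<\rho^2$. This is (16). ∎

### 3. Proof of Theorem 4

We embed the example of case (a) isometrically, so that Top-$k$ deletes exactly the coordinates supporting $\sum_jv_j$.

*The embedding.* Let $w=U\mathbf 1$ and $\beta=U^\top w/\|w\|$. The entries of $w$ lie in $[1,3/2]$, so $0<\beta_j\le9/(4\sqrt J)$. Put
$$\Sigma=U^\top U-\beta\beta^\top,\qquad P=I-\mathbf 1\mathbf 1^\top/J.$$
The row and column bounds give $\|U-I\|_{\rm op}\le1/2$. Hence
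$$z^\top\Sigma z=\min_{s\in\mathbb R}\|U(z-s\mathbf 1)\|^2\ge\tfrac14z^\top Pz,\qquad \Sigma\mathbf 1=0.$$
We can therefore write $\Sigma-P/8=Y^\top Y$, where $Y$ is $J\times J$, has nonzero columns, and satisfies $Y\mathbf 1=0$. After multiplying on the left by a generic orthogonal matrix, all entries of $Y$ are nonzero.

Let $\Omega$ be a Sylvester–Hadamard matrix of order $J$ with its all-ones row removed. Its entries are $\pm1$, and $\Omega^\top\Omega=JP$ and $\Omega\mathbf 1=0$. For a large integer $N$, form a matrix $M$ by stacking three blocks:

1. $41N$ copies of the row $\beta^\top/\sqrt{41N}$;
2. $N$ copies of $\Omega/\sqrt{8JN}$;
3. the matrix $Y$.

It has $d=41N+(J-1)N+J$ rows, and $M^\top M=U^\top U$. Thus $Q=MU^{-1}$ is an isometry from $\mathbb R^J$ into $\mathbb R^d$.

Let $k=d-41N$, so that $1-k/d\le41/J$. Let $\Pi$ be the projection that zeroes the first block. Then $\Pi M\mathbf 1=0$. Because $(9/4)^2/41<1/8$, for large $N$ every entry of the first block is strictly smaller in magnitude than every other entry of $M$.

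Use the Hessian $QHQ^\top+L(I-QQ^\top)$, with update matrices $\tilde A_m$, and start at $x_0=Qx^\circ$. The vector $\tilde A_{m_j}x_0$ is $(1-e^{-1})8^j$ times column $j$ of $M$. So there is a neighborhood of $x_0$ in which, for all $j$,
$$\operatorname{Top}_k(-\tilde A_{m_j}x)=-\Pi\tilde A_{m_j}x. \tag{17}$$

*The dynamics.* For each $j$, take $8^j$ clients with constant gap $m_j$. All clients synchronize every $m_{J-1}$ rounds. One such period contains $64^{J-1}8^{-j}$ jobs of gap $m_j$. Put
$$\bar A=64^{J-1}\sum_j8^{-j}\tilde A_{m_j}\succ0.$$
The vector $\bar Ax_0$ is a multiple of $M\mathbf 1$, so $\Pi\bar Ax_0=0$.

First replace Top-$k$ by $\Pi$. A period then maps $x$ to $x-h\Pi\bar Ax+O(h^2\|x\|)$, and all intermediate global models are $x+O(h\|x\|)$. The deviation $z=x-x_0$ stays in the range of $\Pi$, where $\Pi\bar A\Pi$ is positive definite. For small $h$, one period therefore gives
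$$\|z^+\|\le(1-c'h)\|z\|+C'h^2,$$
with $c',C'>0$ independent of $h$. Since $z$ starts at zero, all global models remain within $O(h)$ of $x_0$. For small $h$, (17) shows that these are also the Top-$k$ iterates. ∎

## Appendix C. Proof of Theorem 5

**(i)** Fix a job $a$ of client $i$, condition on the past at time $s_a$, and put $g=\|\nabla f(x_{s_a})\|$. Write its iterate after $k$ local steps as $x_{s_a}-k\eta\nabla f(x_{s_a})+w_k$, and let $W=\max_k(\mathbb E\|w_k\|^2)^{1/2}$. Smoothness, Assumption 2 and orthogonality of the noise terms give
$$W\le\Lambda(u_ag+W)+u_a\nu_i.$$
Since $\Lambda\le1/2$, we have $\Delta_a=-u_a\nabla f(x_{s_a})+w$ with $\mathbb E\|w\|^2\le8u_a^2(\Lambda^2g^2+\nu_i^2)$.

Definition 2 gives $2\mathbb E\langle\Delta_a,\hat\Delta_a\rangle\ge\mathbb E\|\hat\Delta_a\|^2+\gamma\mathbb E\|\Delta_a\|^2$. Also,
$$\langle w,\hat\Delta_a\rangle\le\|w\|^2+\tfrac14\|\hat\Delta_a\|^2,\qquad \|\Delta_a\|^2\ge\tfrac12u_a^2g^2-\|w\|^2.$$
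Combining these with $12\Lambda^2\le\gamma/8$ yields
$$\mathbb E\langle\nabla f(x_{s_a}),\hat\Delta_a\rangle\le-\frac{\mathbb E\|\hat\Delta_a\|^2}{4u_a}-\frac\gamma8u_ag^2+12u_a\nu_i^2. \tag{18}$$

Apply the mean value theorem to each server step, and sum over jobs ending by time $T+\tau$:
$$f(x_{T+\tau})-f(x_0)\le h\sum_a\langle\nabla f(x_{s_a}),\hat\Delta_a\rangle+Lh^2\sum_a\sum_{b\prec a}\|\hat\Delta_a\|\,\|\hat\Delta_b\|.$$
To bound the double sum, use
$$2\|\hat\Delta_a\|\,\|\hat\Delta_b\|\le\frac{u_b}{u_a}\|\hat\Delta_a\|^2+\frac{u_a}{u_b}\|\hat\Delta_b\|^2,\qquad \sum_{b:\,b\prec a}u_b\le2nu\tau,\qquad \sum_{a:\,b\prec a}u_a\le nu\tau.$$
Its contribution is at most $\frac32h\eta_g\Lambda\sum_a\|\hat\Delta_a\|^2/u_a$. The first term of (18) absorbs this, because $\eta_g\Lambda\le1/6$. Hence
$$\frac{\gamma h}{8}\sum_au_a\,\mathbb E\|\nabla f(x_{s_a})\|^2\le f(x_0)-\inf f+24\eta_guT\nu^2,$$
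which proves (i). When $\nu=0$, summability gives $\nabla f(x_t)\to0$ almost surely, as in Appendix A.

**(ii)** Fix a smooth, embedded, unit-speed planar spiral arc $\chi$, defined on a neighborhood of $[0,S]$, with $\chi(0)=0$. Choose it so that, for some $s_1,s_2,s_3\in(0,S]$, the origin is interior to the triangle with vertices $\chi(s_j)$.

On a tubular neighborhood of the arc, let $-\psi(x)$ be the parameter of the nearest point of the arc. Multiply by a cutoff equal to one near $\chi([0,S])$, so that $\psi$ is smooth and compactly supported. Since $-\nabla\psi(\chi(s))=\chi'(s)$, the gradient flow of $\psi$ from $0$ follows $\chi$ until time $S$.

Let $f=S\psi/(u\tau)=SL\psi/\Lambda$, which is $L$-smooth for large $\Lambda$. A local step is an Euler step of size $S/(K\tau)$ for this flow. Let $\Delta_j(x)$ be the update from $x$ with gap $\lceil\tau s_j/S\rceil$. The standard Euler error bound gives $\Delta_j(0)=\chi(s_j)+O(1/\tau)$, with a constant depending only on $\psi$ and $S$.

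Since $\tau\ge2\Lambda$, the origin is interior to the convex hull of the $\Delta_j(0)$ once $\Lambda$ exceeds an absolute constant $\Lambda_0$. By continuity, there are $r,b>0$ such that, on the ball $\|x\|\le r$, the gradient of $f$ does not vanish and
$$\min_j\langle x,\Delta_j(x)\rangle\le-b\|x\|.$$

Start at $0$, use no compression, and give all clients the gap attaining this minimum. For small $\eta_g$, a step from $\|x\|\le r/2$ stays in the ball. For $r/2\le\|x\|\le r$, the squared norm changes by at most $-\eta_gbr+O(\eta_g^2)<0$. The iterates never leave the ball. The identity is a $\gamma$-contraction for every $\gamma$, so no $\gamma$ is safe.

**(iii)** Part (i) gives $\gamma^\star_{\rm ncvx}\le\min\{96\Lambda^2,1\}$. Theorem 3(b) gives $\gamma^\star_{\rm ncvx}\ge\min\{\Lambda^2,1\}/784$. ∎

## Appendix D. Proof of Theorem 6

Since $\eta L\le1/2$, a local step from $y$ decreases the squared distance to $x^*$ by at least $\eta(f_i(y)-f_i(x^*))$. Let $D_a$ be the sum of these quantities over job $a$. Then
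$$2\langle\Delta_a,x_{s_a}-x^*\rangle\le-\|\Delta_a\|^2-D_a.$$
Define the virtual iterate $\tilde x_t=x_0+h\sum_{a:\,s_a<t}\Delta_a$. Let $a(i,t)$ be the job that client $i$ runs in round $t$. The residuals telescope, so $\tilde x_{t+1}-x_t=h\sum_iq_{a(i,t)}$. Moreover,
$$\begin{aligned}\|\tilde x_{t+1}-x^*\|^2-\|\tilde x_t-x^*\|^2&\le2h\sum_{a:\,s_a=t}\langle\Delta_a,\tilde x_{t+1}-x^*\rangle\\&\le h\sum_{a:\,s_a=t}\Big(-D_a-\tfrac12\|\Delta_a\|^2+2\|\tilde x_{t+1}-x_t\|^2\Big).\end{aligned}$$

Sum over jobs with $s_a<T$. At most $n$ jobs start in any round, and each lasts at most $\tau$ rounds. Therefore
$$\sum_a\|\tilde x_{s_a+1}-x_{s_a}\|^2\le\eta_g^2\tau\sum_a\|q_a\|^2.$$
Definition 2 gives $\sum_a\mathbb E\|e_a\|^2\le\rho^2\sum_a\mathbb E\|q_a\|^2$. By Minkowski's inequality and $1-\rho\ge\gamma/2$,
$$\sum_a\mathbb E\|q_a\|^2\le\frac4{\gamma^2}\sum_a\mathbb E\|\Delta_a\|^2.$$
Since $8\eta_g^2\tau/\gamma^2\le1/2$, we obtain $h\sum_a\mathbb ED_a\le\|x_0-x^*\|^2$. This proves the bound.

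For identical clients, $D_a\ge\eta(f(x_{s_a})-f(x^*))$. Hence $f(x_t)\to f(x^*)$, and so $\nabla f(x_t)\to0$, almost surely. ∎

## Appendix E. Proof of Theorem 1

Write $\omega=\gamma^\star_{\rm cvx}/(1-\gamma^\star_{\rm cvx})$.

*Upper bound.* If $\Lambda^2\le1/192$, Theorem 5(i) gives $\gamma^\star_{\rm cvx}\le96\Lambda^2\le1/2$, so $\omega\le192\Lambda^2$. Otherwise, apply Theorem 2 with $\theta=1/(2+\log(1+\Lambda))$. Since $(1+\Lambda)^\theta\le e$, every $\gamma$ with $1-\gamma\le\theta/(46\cdot900e)^2$ is safe, so $\omega=O(1/\theta)$. In both ranges, $\omega=O(\log(1+\Lambda^2))$.

*Lower bound.* Theorem 3(b) gives $\omega\ge\min\{\Lambda^2,1\}/784$. For $\Lambda>2$, Theorem 3(a) gives $\omega\ge\frac1{10}\log(\Lambda/2)-1$. Using the first bound for $\Lambda\le2e^{20}$ and the second otherwise, we get $\omega=\Omega(\log(1+\Lambda^2))$. ∎

## References

[1] D. Yang, Y. Hou, and W. Wu, "Analysis of asynchronous federated learning: Unraveling the interactions between gradient compression, delay, and data heterogeneity," arXiv:2504.19903.

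[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] S. U. Stich, "Local SGD converges fast and communicates little," *ICLR*, 2019.

[4] D. Basu, D. Data, C. Karakus, and S. Diggavi, "Qsparse-local-SGD: Distributed SGD with quantization, sparsification and local computations," *NeurIPS*, 2019.

[5] J. Nguyen et al., "Federated learning with buffered asynchronous aggregation," *AISTATS*, 2022.

[6] A. Koloskova, S. U. Stich, and M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," *NeurIPS*, 2022.

[7] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," *NeurIPS*, 2022.

[8] P. Zhu and X. Wu, "Delay-independent constant stepsizes suffice for pure asynchronous SGD," arXiv:2612.47628.

[9] Z. Charles and J. Konečný, "Convergence and accuracy trade-offs in federated learning and meta-learning," *AISTATS*, 2021.

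[10] A. Beznosikov, S. Horváth, P. Richtárik, and M. Safaryan, "On biased compression for distributed learning," *JMLR*, 2023.

[11] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," *ICML*, 2019.

[12] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051.

[13] X. Li and P. Li, "Analysis of error feedback in federated non-convex optimization with biased compression: Fast convergence and partial participation," *ICML*, 2023.

[14] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM J. Control Optim.*, 1976.

[15] R. Gárciga Otero, A. N. Iusem, and B. F. Svaiter, "On the need for hybrid steps in hybrid proximal point methods," *Oper. Res. Lett.*, 2001.

[16] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *JMLR*, 2021.

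[17] F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu, "1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs," *Interspeech*, 2014.

[18] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates," *JMLR*, 2020.

[19] D. Berg Thomsen, A. Taylor, and A. Dieuleveut, "A tight theory of error feedback algorithms in distributed optimization," arXiv:2605.31594.

[20] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[21] N. E. Barabanov, "Lyapunov indicator of discrete inclusions, I–III," *Autom. Remote Control*, 1988.

[22] F. Wirth, "The generalized spectral radius and extremal norms," *Linear Algebra Appl.*, 2002.
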